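# UNBIASED SUBGRADIENT SIMULATION AND CONVEX BODY CHASING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well a subgradient of a nonsmooth convex function can be simulated without bias from function values. For 1-Lipschitz functions on $\mathbb R^d$, unbiased estimators exist, but each has infinite variance on some function, so we compare their worst-case expected norms. We prove that the optimal expected norm is exactly the value of the nested convex body chasing game in the unit ball, and hence is $\sqrt d$ up to a factor $O(\sqrt{\log d})$. With a fixed budget of three or more evaluations the optimal order is $d$, which the four-evaluation estimator of Chen (2020) attains. As an application, we show that the minimum-norm subgradient has no unbiased estimator when $d\ge2$.

## 1 INTRODUCTION

In simulation optimization and bandit learning, the objective is often available only through its values. Many such objectives are convex but not smooth, because they involve maxima, absolute deviations or optimal values of linear programs. The usual remedy is to estimate the gradient of a smoothed objective. The mean of such an estimator is in general not a subgradient of the original function.

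For functions with a Lipschitz gradient, Chen (2020) removed the bias using four evaluations. The method expands a directional derivative into a telescoping series of difference quotients and samples one term. Smoothness is what makes the series converge absolutely. Convexity has the same effect, because the difference quotients of a convex function are monotone. The estimator therefore has a mean even at a kink. This leads to our question: which subgradients can be simulated without bias, and is this estimator the best way to simulate one?

The answer comes from a problem in online algorithms. In nested convex body chasing, a player must stay inside a shrinking sequence of convex sets while moving as little as possible. Function values confine the subdifferential to such a sequence, so a chasing strategy yields a telescoping estimator. We show that the converse also holds. Every unbiased estimator, however adaptive or nonlinear, yields a chasing strategy.

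For convex 1-Lipschitz functions on $\mathbb R^d$, we obtain four results.

- The smallest worst-case expected norm of an unbiased subgradient estimator equals the value of the chasing game (Theorem 5). No moment beyond the first can be guaranteed (Theorem 1).
- An unbiased estimator that never uses more than $m$ evaluations has worst-case expected norm $\Omega(d/\sqrt m)$ (Theorem 3). Chen's estimator is thus optimal in order for a fixed budget. A random budget with mean three improves on it by a factor of nearly $\sqrt d$.
- The mean of Chen's estimator is the Steiner point of the subdifferential. For that target the optimal expected norm is exactly $d$, with no limit on the budget (Theorem 2).
- The minimum-norm subgradient, which defines steepest descent, has no integrable unbiased estimator when $d\ge2$. In each such fixed dimension, simulating a subgradient within distance $\varepsilon$ of it takes expected norm $\Theta(1/\varepsilon)$ (Theorem 6).

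Section 2 reviews related work. Section 3 sets up the model and treats fixed budgets, and Section 4 proves and applies the equivalence with chasing. The appendix contains the proofs for Section 3.

## 2 LITERATURE REVIEW

For $u$ uniform on the unit sphere, Flaxman et al. (2005) observed that
$$\mathbb E\left[\frac dt f(x+tu)\,u\right]$$
is the gradient of the average of $f$ over a ball of radius $t$. Two-point estimators of this kind give optimal or nearly optimal rates in nonsmooth convex optimization (Duchi et al. 2015; Shamir 2017). They are unbiased only for the smoothed function.

Randomized telescoping is a general device for removing bias (McLeish 2011; Rhee and Glynn 2015), and Chen (2020) applied it to difference quotients. Ma and Huang (2025) optimized the step sizes and sampling probabilities and introduced a three-evaluation variant. Both papers assume a Lipschitz gradient. We use Chen's construction but not the dimension-free variance bound stated with it: on a linear function the variance is $(d-1)\|\nabla f\|^2$, as in the bound of Ma and Huang. Limits on debiasing of a different kind, concerning the sign of the estimator, appear in Jacob and Thiery (2015).

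Exact subgradients have been constructed from the stronger oracle that returns directional derivatives. Audet and Hare (2016) reconstruct polyhedral subdifferentials, and Khan and Yuan (2020) obtain a subgradient of a bivariate function from four directional derivatives.

Convex body chasing is due to Friedman and Linial (1993). For the nested version, Bubeck et al. (2020) showed that the Steiner point moves at most $d$, that it can be forced to move $\Omega(d)$, and that another strategy moves $O(\sqrt{d\log d})$. Our proof of Theorem 2 adapts their arguments for the Steiner point. The hard instance in Theorem 3 is a randomized form of the cube of Friedman and Linial. A recent preprint (arXiv:2612.21049) studies optimal nested chasing. We do not use its results, but Theorem 5 is an identity, so any sharper bound for the game transfers unchanged. To our knowledge, the connection between chasing and unbiased estimation is new, as are the lower bounds for estimators proved here.

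## 3 FORMULATION

We place the point of interest at the origin. Let $\|\cdot\|$ denote the Euclidean norm, or the operator norm for matrices, and let $B$ be the closed unit ball. Let $\mathcal F$ be the class of convex 1-Lipschitz functions on $\mathbb R^d$. A *body* is a nonempty compact convex subset of $B$, and its support function is $h_K(z)=\max_{g\in K}\langle g,z\rangle$. For $f\in\mathcal F$, the subdifferential $\partial f(0)$ is a body.

An *estimator* draws a seed $\omega$, evaluates $f$ at a sequence of points, and returns $G\in\mathbb R^d$. The points, the decision to stop and the output are Borel functions of $\omega$ and the values already seen. It must stop almost surely for every function in the class. We call it *unbiased* if
$$\mathbb E_f\|G\|<\infty\quad\text{and}\quad \mathbb E_fG\in\partial f(0)\qquad\text{for all }f\in\mathcal F .$$
Its *size* is $\sup_{f\in\mathcal F}\mathbb E_f\|G\|$. Let $M_d$ be the infimum of the sizes of unbiased estimators. Let $M_{d,m}$ be the infimum over those that use at most $m$ evaluations.

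Our lower bounds hide a sequence of bodies at successively finer scales of one function. Put $q(z)=\|z\|^2/2$ on $B$ and $q(z)=\|z\|-1/2$ outside $B$. For $0<r<1$, put
$$q_r(z)=q(z)-\tfrac12(r-\|z\|)_+^2 .$$

**Lemma 1** Let $0<\lambda<1$ and $\kappa=1-\lambda$. Given bodies $\lambda B\supseteq K_1\supseteq K_2\supseteq\cdots$ and radii $r_j\in(0,1)$ with $r_{j+1}\le r_j/2$, define
$$f_j=\max\{h_{K_1}+\kappa q_{r_1},\ \dots,\ h_{K_{j-1}}+\kappa q_{r_{j-1}},\ h_{K_j}+\kappa q\}. \tag{1}$$
Then $f_j\in\mathcal F$ and $\partial f_j(0)=K_j$. The limit $f_\infty=\lim_jf_j$ lies in $\mathcal F$, and $\partial f_\infty(0)=\bigcap_jK_j$. Moreover,
$$f_k=f_j\quad\text{on }\{0\}\cup\{\|z\|\ge r_j\},\qquad j\le k\le\infty. \tag{2}$$

An estimator has to account for each of these scales separately.

**Lemma 2** Let an estimator be integrable for every $f\in\mathcal F$, and let $\eta>0$. The radii in Lemma 1 can be chosen, with $r_j$ depending only on $K_1,\dots,K_j$, so that $g_0=0$ and $g_j=\mathbb E_{f_j}G$ satisfy
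$$\sum_{j=1}^T\|g_j-g_{j-1}\|\le\mathbb E_{f_T}\|G\|+\eta,\qquad 1\le T\le\infty. \tag{3}$$

We first work along a single line and then turn to the dependence on $d$.

### 3.1 One-Dimensional Subgradient Estimation

Fix step sizes $t_n\downarrow0$ and a random integer $N$ with $\mathbb P(N=n)=p_n>0$ for $n\ge1$. For $f\in\mathcal F$ and a unit vector $u$, set
$$s_0=1,\qquad s_n=\frac{f(t_nu)-f(0)}{t_n}\quad(n\ge1).$$
By convexity (Rockafellar 1970, Theorems 23.1 and 23.4),
$$s_0\ge s_1\ge s_2\ge\cdots,\qquad s_n\to h_{\partial f(0)}(u). \tag{4}$$
Chen's directional estimator is $U=s_1+(s_{N+1}-s_N)/p_N$. All the increments have the same sign, so
$$\mathbb E|U|\le|s_1|+s_1-h_{\partial f(0)}(u)\le2-h_{\partial f(0)}(u),\qquad \mathbb EU=h_{\partial f(0)}(u). \tag{5}$$
For $d=1$ and $u=1$, the mean is the right derivative, which is a subgradient. No estimator can guarantee better integrability.

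**Theorem 1** Let $d\ge1$, and let $\varphi:[0,\infty)\to[0,\infty)$ be Borel with $\varphi(t)/t\to\infty$ as $t\to\infty$. For every unbiased estimator there is an $f\in\mathcal F$, differentiable at $0$, with $\mathbb E_f\varphi(\|G\|)=\infty$.

If convexity is replaced by continuous differentiability, even the first moment is lost.

**Proposition 1** No estimator satisfies $\mathbb E_f\|G\|<\infty$ and $\mathbb E_fG=\nabla f(0)$ for all compactly supported $f\in C^1(\mathbb R^d)$.

**Remark 1** Theorem 1 is a worst-case statement. If $f(z)=f(0)+\langle g,z\rangle+O(\|z\|^2)$, then $s_n-s_{n+1}=O(t_n)$, and $U$ is bounded whenever $t_n=O(p_n)$. By Alexandrov's theorem, a convex function has such an expansion at almost every point.

### 3.2 Multi-Dimensional Subgradient Estimation

Now let $u$ be uniform on the unit sphere and independent of $N$. Chen's estimator is $dUu$. The *Steiner point* of a body $K$ is
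$$\operatorname{st}(K)=d\,\mathbb E[h_K(u)u]=\mathbb E[\nabla h_K(u)],$$
and the second expression shows that it belongs to $K$ (Bubeck et al. 2020, Section 2). Sampling the leading term along with the other terms, in the spirit of Ma and Huang (2025), gives the following variant.

---
**Algorithm 1** Unbiased estimator of the Steiner point

1. Sample $N$ and $u$.
2. Compute $s_{N-1}$ and $s_N$, using at most three evaluations.
3. Output $G=d\,u\,(s_N-s_{N-1})/p_N$.
---

**Theorem 2** For every $f\in\mathcal F$, both Chen's estimator and Algorithm 1 have mean $\operatorname{st}(\partial f(0))$. Their sizes are at most $2d$ and $d$, respectively. Every estimator with this mean on $\mathcal F$ has size at least $d$.

An estimator is free to aim at some other subgradient. With a fixed budget, this freedom saves at most a constant factor.

**Theorem 3** There is an absolute constant $c>0$ such that, for all $d\ge1$ and $m\ge3$,
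$$\frac{c\,d}{\sqrt m}\le M_{d,m}\le d .$$

**Remark 2** Our upper bounds extend to noisy evaluations with a common seed. Suppose $f=\mathbb EF(\cdot,\xi)$ with $F(\cdot,\xi)\in\mathcal F$, and run an unbiased estimator of finite size on $F(\cdot,\xi)$. Averaging the subgradient inequality over $\xi$ shows that its mean lies in $\partial f(0)$.

## 4 APPLICATION OF CONVEX BODY CHASING

In this section we allow a random number of evaluations. We recall the chasing game, identify its value with the optimal size, and then consider steepest descent.

### 4.1 Introduction to Nested Convex Body Chasing

A player starts at $g_0=0$ and is shown bodies $K_1\supseteq K_2\supseteq\cdots$ one at a time. After seeing $K_j$, the player moves to a point $g_j\in K_j$. The value of the game is
$$C_d=\inf_{\text{strategies}}\ \sup_{T,\,K_1\supseteq\cdots\supseteq K_T}\ \sum_{j=1}^T\|g_j-g_{j-1}\|,$$
where the infimum is over deterministic strategies.

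**Theorem 4** (Friedman and Linial 1993; Bubeck et al. 2020, Corollary 5.3 and Lemma 5.4) For an absolute constant $C$,
$$\sqrt d\le C_d\le C\sqrt{d\log(d+1)} .$$

The upper bound is stated there as a competitive ratio, and it applies here because the offline optimum is at most one. The lower bound follows by fixing the coordinates of the cube $d^{-1/2}[-1,1]^d$ one at a time, each on the side away from the player.

### 4.2 Zeroth-Order Algorithms

We also allow restrictions on the subgradient. A *target* $S$ assigns to each body $K$ a nonempty set $S(K)\subseteq K$. Let $M(S)$ be the infimum of the sizes of unbiased estimators with $\mathbb E_fG\in S(\partial f(0))$ for all $f\in\mathcal F$. Let $C(S)$ be the value of the game in which the player must choose $g_j\in S(K_j)$. Either quantity may be infinite.

**Assumption 1**

(a) If bodies $K_n$ decrease to $K$, $g_n\in S(K_n)$ and $g_n\to g$, then $g\in S(K)$.

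(b) $S(\lambda K)=\lambda S(K)$ for $0<\lambda<1$.

---
**Algorithm 2** Unbiased estimator from a chasing strategy

Input: a strategy for the target $S$ and a dense sequence $z_1,z_2,\dots$ in $\mathbb R^d$.

1. Sample $N$ with $\mathbb P(N=n)=2^{-n}$, and evaluate $f(0),f(z_1),\dots,f(z_N)$.
2. For $n=1,\dots,N$, form
$$K_n=\Big\{g\in B:\ \langle g,z_i\rangle\le2^{-n}\big\lceil2^n(f(z_i)-f(0))\big\rceil\ \text{ for }i\le n\Big\}.$$
3. Run the strategy on $K_1,\dots,K_N$ to obtain $g_1,\dots,g_N$.
4. Output $G=2^N(g_N-g_{N-1})$.
---

**Theorem 5** Under Assumption 1, $M(S)=C(S)$. The inequality $M(S)\le C(S)$ needs only part (a), and Algorithm 2 achieves it with three evaluations on average. In particular,
$$\sqrt d\le M_d=C_d\le C\sqrt{d\log(d+1)} .$$

*Proof.* Take a strategy whose total movement never exceeds $V<\infty$, and let $f\in\mathcal F$. The rounded bounds in Step 2 decrease to $f(z_i)-f(0)$ as $n$ grows. The sets $K_n$ are therefore nested bodies containing $\partial f(0)$. By density and continuity, their intersection is $\partial f(0)$.

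The sequence $(g_n)$ has length at most $V$, so it converges. Its limit lies in $S(\partial f(0))$ by Assumption 1(a). Hence
$$\mathbb E_f\|G\|=\sum_{n\ge1}\|g_n-g_{n-1}\|\le V,\qquad \mathbb E_fG=\lim_ng_n\in S(\partial f(0)).$$
The rounding leaves only countably many possible inputs to the strategy, so the estimator is Borel. The expected number of evaluations is $1+\mathbb EN=3$. This proves $M(S)\le C(S)$.

Conversely, take an estimator for $S$ of size $V<\infty$, and fix $\lambda\in(0,1)$ and $\eta>0$. When shown $K_1,K_2,\dots$, the player applies Lemma 2 to $\lambda K_1,\lambda K_2,\dots$ and moves to $\lambda^{-1}\mathbb E_{f_j}G$. This point depends only on $K_1,\dots,K_j$. It belongs to $\lambda^{-1}S(\lambda K_j)=S(K_j)$. By (3), the total movement is at most $(V+\eta)/\lambda$. Letting $\eta\downarrow0$ and $\lambda\uparrow1$ gives $C(S)\le M(S)$.

The last assertion is the case $S(K)=K$, combined with Theorem 4. □

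**Remark 3** The expected norm of a telescoping estimator $(g_N-g_{N-1})/p_N$ does not depend on the law of $N$. This is why a small expected budget costs nothing in Theorem 5, although a hard budget is expensive by Theorem 3. We make no claim about the arithmetic cost of Step 3.

### 4.3 Steepest Descent

Let $\pi(K)$ be the point of $K$ nearest to the origin. When $0$ does not minimize $f$, the vector $-\pi(\partial f(0))$ points in the direction of steepest descent. Define
$$S_\varepsilon(K)=\{g\in K:\|g-\pi(K)\|\le\varepsilon\}.$$

**Theorem 6** Let $d\ge2$. No estimator is integrable with mean $\pi(\partial f(0))$ for every $f\in\mathcal F$. For $0<\varepsilon\le1/32$,
$$\frac1{128\,\varepsilon}\le M(S_\varepsilon)\le\frac{8C_d}{\varepsilon}.$$

*Proof.* The lower bounds use a zigzag of nearest points, a phenomenon related to Tikhonov paths of infinite length (see Bolte and Pauwels 2022). Take $\alpha_1\ge\alpha_2\ge\cdots\ge0$ with $\sum_j\alpha_j^2\le1/32$. With $e_1,e_2$ the first two coordinate vectors, define
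$$y_1=\tfrac14,\qquad y_{j+1}=y_j+8\alpha_j^2,\qquad v_j=(-1)^j\alpha_je_1+y_je_2 .$$
Let $K_j$ be the closed convex hull of $\{v_k:k\ge j\}$. These bodies are nested and lie in $\frac34B$. For $k>j$,
$$\langle v_j,v_k-v_j\rangle\ge-2\alpha_j^2+\tfrac14\cdot8\alpha_j^2=0 ,$$
so $\pi(K_j)=v_j$. Also $\|v_{j+1}-v_j\|\ge\alpha_j+\alpha_{j+1}$.

First take $\alpha_j=1/(8j)$. An estimator with mean $\pi(\partial f(0))$ has $g_j=v_j$ in Lemma 2. Then (3) with $T=\infty$ gives $\mathbb E_{f_\infty}\|G\|=\infty$, which proves the first assertion.

Next take $\alpha_j=2\varepsilon$ for $j\le J=\lfloor1/(128\varepsilon^2)\rfloor$, and $\alpha_j=0$ afterwards. An estimator for $S_\varepsilon$ has $\|g_{j+1}-g_j\|\ge2\varepsilon$ for $1\le j<J$. By Lemma 2 its size is at least
$$2\varepsilon(J-1)\ge\frac1{64\varepsilon}-4\varepsilon\ge\frac1{128\varepsilon}.$$

For the upper bound, recall the projection inequality
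$$\|\pi(K')-\pi(K)\|^2\le\|\pi(K')\|^2-\|\pi(K)\|^2,\qquad K'\subseteq K. \tag{6}$$
If $K_n$ decreases to $K$, then (6) makes $\pi(K_n)$ a Cauchy sequence. Its limit lies in $K$ and has norm at most $\|\pi(K)\|$, so it equals $\pi(K)$. Thus $S_\varepsilon$ satisfies Assumption 1(a), and it suffices to bound $C(S_\varepsilon)$.

The player works in phases. A phase that starts at time $i$ has center $x=\pi(K_i)$ and lasts while $\|\pi(K_j)-x\|\le\varepsilon/2$. During the phase, the sets $K_j\cap(x+\frac\varepsilon2B)$ are nonempty, nested and contained in $S_\varepsilon(K_j)$. The player chases them from $x$, with movement at most $(C_d+\frac14)\varepsilon/2$. We charge a further $\varepsilon/2$ for returning to $x$ at the end of the phase.

By (6), the number $n$ of phases is at most $1+4/\varepsilon^2\le5/\varepsilon^2$. The squared distances between successive centers, starting from the origin, sum to at most one. The distances themselves therefore sum to at most $\sqrt n$. Since $C_d\ge1$, the total movement is at most
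$$n\left(C_d+\tfrac54\right)\frac\varepsilon2+\sqrt n\le\frac{8C_d}\varepsilon. \qquad\square$$

**Remark 4** The stationarity measure $\|\pi(\partial f(0))\|$ can be simulated without bias, although the vector cannot. Replace $g_n$ in Algorithm 2 by the nondecreasing numbers $\|\pi(K_n)\|$.

## 5 CONCLUSION

Simulating a subgradient without bias from function values has the same optimal value as chasing nested convex bodies. Chen's estimator corresponds to following the Steiner point, and its order $d$ cannot be improved with a fixed number of evaluations. A random number of evaluations lowers the order to nearly $\sqrt d$, but cannot guarantee finite variance or deliver the minimum-norm subgradient. We have not determined the order of $M_{d,m}$ when $m$ grows with $d$.

## A PROOFS

For a run of an estimator, let $D$ be the smallest norm of a nonzero evaluation point, with $D=\infty$ if there is none. Then $D>0$ almost surely. Suppose that two functions agree on $\{0\}\cup\{\|z\|\ge r\}$, and run the estimator on both with the same seed. By induction on the evaluations, the event $\{D\ge r\}$ is the same for both runs, and on this event the runs coincide.

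We write $\mathbb E_j$ for $\mathbb E_{f_j}$ and $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$. By convention, the condition $D<r_0$ always holds.

**Proof of Lemma 1.** For $\|z\|\le r$ we have $q_r(z)=r\|z\|-r^2/2$. The radial profiles of $q$ and $q_r$ are thus convex, nondecreasing and 1-Lipschitz. Each term of (1) is convex with Lipschitz constant at most $\lambda+\kappa=1$, so $f_j\in\mathcal F$.

At the origin the last term of (1) is zero and the others are negative. Hence $f_j=h_{K_j}+\kappa q$ near the origin, which gives $f_j(0)=0$ and $\partial f_j(0)=K_j$.

If $\|z\|\ge r_j$, then $q_{r_j}(z)=q(z)$, and every term with index greater than $j$ is at most $h_{K_j}(z)+\kappa q(z)$. This gives (2) for finite $k$.

Finally, $f_j\ge f_{j+1}\ge h_K$, where $K=\bigcap_jK_j$. The limit $f_\infty$ therefore exists, lies in $\mathcal F$ and satisfies (2). Since $h_K\le f_\infty\le f_j$ with equality at $0$, we have $K\subseteq\partial f_\infty(0)\subseteq K_j$ for every $j$. □

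**Proof of Lemma 2.** The function $f_j$ does not depend on $r_j$. By dominated convergence, we can choose $r_j$ so small that
$$\delta_j:=\mathbb E_j[\|G\|;D<r_j]\le\eta2^{-j-1}.$$
Put $\delta_0=0$. For $j\ge2$, the runs on $f_j$ and $f_{j-1}$ coincide on $\{D\ge r_{j-1}\}$. Thus for all $j\ge1$,
$$\|g_j-g_{j-1}\|\le\mathbb E_j[\|G\|;D<r_{j-1}]+\delta_{j-1}.$$
For $j\le T$, the runs on $f_j$ and $f_T$ coincide on $\{D\ge r_j\}$, so
$$\mathbb E_j[\|G\|;D<r_{j-1}]=\mathbb E_T[\|G\|;r_j\le D<r_{j-1}]+\delta_j. \tag{7}$$
The events on the right are disjoint. Summing over $j$ proves (3). □

**Proof of Theorem 1.** We apply Lemma 1 with $\lambda=1/2$ to segments $K_j$ of length $3^{1-j}$, starting from $K_1=[-e_1/2,e_1/2]$. Put $\eta_j=3^{1-j}/12$, and choose $\beta_j>0$ so that $\varphi(t)\ge jt/\eta_j$ for $t>\beta_j$.

Suppose that $f_j$ has been constructed and that $\mathbb E_j\varphi(\|G\|)\ge j-1$, which is trivial for $j=1$. The mean $g_j=\mathbb E_jG$ lies in $K_j$. Let $K_{j+1}$ be an outer third of $K_j$ farthest from $g_j$. Its distance from $g_j$ is at least $2\eta_j$. By dominated and monotone convergence, we can choose $r_j$ so small that
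$$\mathbb E_j[\|G\|+\beta_j;D<r_j]\le\eta_j,\qquad \mathbb E_j[\varphi(\|G\|);D\ge r_j]\ge j-2. \tag{8}$$
This determines $f_{j+1}$. The event $\{D<r_j\}$ has the same probability under $f_j$ and $f_{j+1}$, and the runs coincide outside it. Therefore
$$\mathbb E_{j+1}[\|G\|;\|G\|>\beta_j]\ge\|g_{j+1}-g_j\|-\mathbb E_j[\|G\|+\beta_j;D<r_j]\ge\eta_j .$$
It follows that $\mathbb E_{j+1}\varphi(\|G\|)\ge j$, and the construction continues.

By (2) and (8), $\mathbb E_\infty\varphi(\|G\|)\ge j-2$ for every $j$. The subdifferential of $f_\infty$ at $0$ is a single point, so $f_\infty$ is differentiable there. □

**Proof of Proposition 1.** Suppose that such an estimator exists. Take a smooth function $\psi$ supported in $B$, with $\psi(z)=\langle e_1,z\rangle$ on $\frac12B$. Define
$$f_1=0,\qquad f_{j+1}(z)=f_j(z)+\frac{(-1)^j}{j}\,r_j\psi(z/r_j),$$
choosing the radii as in the proof of Lemma 2, with $r_{j+1}\le r_j/2$.

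For fixed $z$, the sequence $\nabla\psi(z/r_j)$ consists of an initial run of values $e_1$, followed by at most one other nonzero value. The tail of the gradient series from index $j$ is thus bounded by $(1+\|\nabla\psi\|_\infty)/j$. Hence $f_j$ converges to a compactly supported $C^1$ function $f_\infty$, and (2) holds.

The proof of (3) used only (2) and integrability, so it applies here. Since $\|g_{j+1}-g_j\|=1/j$, it gives $\mathbb E_\infty\|G\|=\infty$, a contradiction. □

**Proof of Theorem 2.** Write $K=\partial f(0)$. Since $h_K(u)+h_K(-u)\ge0$, we have $\mathbb Eh_K(u)\ge0$. The claims about Chen's estimator now follow by averaging (5) over $u$. For Algorithm 1, (4) gives
$$\mathbb E\|G\|=d\,(1-\mathbb Eh_K(u))\le d,\qquad \mathbb EG=d\,\mathbb E[(h_K(u)-1)u]=\operatorname{st}(K).$$

For the lower bound, fix $\theta\in(0,1/2)$. Take a smooth nonnegative partition of unity $w_1,\dots,w_k$ on the sphere, with each $w_l$ supported in a cap $\{u:\langle u,v_l\rangle\ge1-\theta\}$ around a unit vector $v_l$. Extend each $w_l$ to be positively homogeneous of degree one.

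If $a>0$ is small enough, all the functions
$$\rho\|z\|-a\,(w_1+\cdots+w_l)(z),\qquad \theta\le\rho\le1,\quad 0\le l\le k,$$
are nonnegative and convex. Indeed, at a unit vector $z$ the Hessian annihilates $z$ and is at least $(\theta-O(a))I$ on $z^\perp$. For $d=1$, nonnegativity alone suffices. These functions are therefore support functions.

As $l$ runs from $0$ to $k$, the corresponding bodies decrease from $\rho B$ to $(\rho-a)B$. Step $l$ moves the Steiner point by
$$da\,\|\mathbb E[w_l(u)u]\|\ge da(1-\theta)\,\mathbb Ew_l(u),$$
so the $k$ steps together move it by at least $da(1-\theta)$.

Choose $a$ so that $(1-2\theta)/a$ is an integer, and repeat this construction from $(1-\theta)B$ down to $\theta B$. Lemma 2 shows that the size is at least $d(1-\theta)(1-2\theta)$. Now let $\theta\downarrow0$. □

**Proof of Theorem 3.** Algorithm 1 gives the upper bound. For $m>d$, the lower bound follows from $M_d\ge\sqrt d$ in Theorem 5. So let $m\le d$, and take an unbiased estimator of size $V<\infty$ that uses at most $m$ evaluations. By truncating runs and padding with evaluations at $0$, we may assume that it makes exactly $m$ evaluations on every input, including inputs outside $\mathcal F$.

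*Step 1: a random instance.* Let $T=\lceil d/2\rceil$. Let $\Gamma$ be a $d\times T$ matrix of independent standard normal variables. Independently, let $R=(R_1,\dots,R_T)$ be uniform on $\{1,2\}^T$. Let $A=\Gamma\operatorname{diag}(R)$ have columns $a_1,\dots,a_T$. The random scales will ensure that even an unusually large observation reveals little about the direction we test.

Put $L=96\sqrt d$, $\rho=1/(384d)$, and
$$E=\{\|A\|\le L\},\qquad E'=\{\|A\|\le2L\}.$$
We have $\mathbb E\|\Gamma\|\le\sqrt d+\sqrt T$ (Vershynin 2018, Theorem 7.3.1). Markov's inequality gives
$$\mathbb P(E^c)\le\mathbb P(2\|\Gamma\|>L)\le1/24. \tag{9}$$
For $1\le j\le T$, define
$$K_j=\rho\Big(\sum_{i\le j}a_i+\sum_{i>j}[-a_i,a_i]\Big).$$
These sets are nested. On $E'$ they lie in $\frac12B$, because $\rho\cdot2L\sqrt T\le1/2$.

For every $A$, define $f_j$ by (1) with $\kappa=1/2$ and nonrandom radii. Let $G_j$ and $D_j$ refer to the run on $f_j$, with a seed $\omega$ independent of $(\Gamma,R)$. Expectations below are over all of these variables.

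Since $\mathbb E[\|G_j\|;E']\le V$, we can choose the radii successively so that $\mathbb E[\|G_j\|;E',D_j<r_j]\le\eta/T$. Averaging (7) over $E'$ and summing gives
$$\sum_{j=1}^T\mathbb E[\|G_j\|;E',D_j<r_{j-1}]\le V+\eta. \tag{10}$$

*Step 2: unbiasedness forces a correlation.* Fix $j$. Let $Q$ be the orthogonal projection onto the orthogonal complement of $\{a_i:i\ne j\}$, and put
$$b=Qa_j,\qquad W=b\,\mathbf 1\{R_j=1\}\mathbf 1_E .$$
The vector $W$ is bounded and vanishes outside $E$, so $\|G_j\|\,\|W\|$ is integrable. Every $g\in K_j$ satisfies $\langle g,b\rangle=\rho\|b\|^2$.

Given $R_j=1$, the variable $\|b\|^2$ is chi-squared with $k=d-T+1\ge d/2$ degrees of freedom. Its second moment is at most $3k^2$. Unbiasedness, the Cauchy–Schwarz inequality and (9) give
$$\mathbb E\langle G_j,W\rangle=\rho\,\mathbb E[\|b\|^2;R_j=1,E]\ge\rho\left(\frac k2-\sqrt{\frac{3k^2}{2}\cdot\frac1{24}}\right)\ge\frac{\rho d}8 .$$

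For $j\ge2$, replacing $a_j$ by $-a_j$ preserves the joint law, changes the sign of $W$, and leaves $f_{j-1}$ unchanged. By (2), it also leaves $G_j\mathbf 1\{D_j\ge r_{j-1}\}$ unchanged. The event $\{D_j\ge r_{j-1}\}$ thus contributes zero to the expectation above. For every $j$ we obtain
$$\mathbb E[\langle G_j,W\rangle;D_j<r_{j-1}]\ge\rho d/8. \tag{11}$$

*Step 3: the observations reveal little about $W$.* Let $z_1,\dots,z_m$ be the evaluation points of the run on $f_j$. Apply the Gram–Schmidt process to obtain orthonormal vectors $u_1,\dots,u_m$ with $z_l\in\operatorname{span}(u_1,\dots,u_l)$. Whenever $z_l$ lies in the preceding span, choose the new unit vector by a fixed measurable rule.

The value $f_j(z)$ depends on $A$ only through $A^\top z$. Hence $u_l$ is determined by $\omega$ and $A^\top u_1,\dots,A^\top u_{l-1}$. Let $\mathcal H$ be the $\sigma$-field generated by $\omega$ and $A^\top u_1,\dots,A^\top u_m$. Let $P$ be the orthogonal projection onto the span of the $u_l$. Then $G_j$, $D_j$, $P$ and $PA$ are $\mathcal H$-measurable.

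Orthogonal components of a standard Gaussian vector are independent. Applying this inductively in $l$ gives two facts:

- Given $\omega$ and $R$, the vectors $A^\top u_l$ are independent with law $N(0,\operatorname{diag}(R)^2)$.
- Given $\mathcal H$ and $R$, the matrix $(I-P)A$ has the law of $(I-P)\Gamma'\operatorname{diag}(R)$, where $\Gamma'$ is an independent copy of $\Gamma$.

Write $\tau=\|Pa_j\|$. The first fact and Bayes' rule give
$$\mathbb P(R_j=1\mid\mathcal H)\le\min\{1,\,2^me^{-3\tau^2/8}\}.$$

By the second fact, multiplying $A$ by the reflection $2P-I$ preserves its law given $\mathcal H$ and $R$. This operation preserves $E$ and sends $W$ to $(2P-I)W$. Therefore $\mathbb E[W\mid\mathcal H]=\mathbb E[PW\mid\mathcal H]$.

Now condition on $\mathcal H$, on $R$ with $R_j=1$, and on the columns other than $a_j$. In the decomposition
$$Pb=PQPa_j+PQ(I-P)a_j,$$
the first term has norm at most $\tau$. The second has expected squared norm at most $\operatorname{tr}P=m$. Since $E$ implies $\|PA\|\le L$, we get
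$$\|\mathbb E[W\mid\mathcal H]\|\le\mathbf 1\{\|PA\|\le L\}\,(\tau+\sqrt m)\min\{1,\,2^me^{-3\tau^2/8}\}.$$

The factor after the indicator is at most $3\sqrt m$. This is clear for $\tau\le2\sqrt m$. For larger $\tau$ we have $2^m\le e^{\tau^2/4}$, so the factor is at most $\frac32\tau e^{-\tau^2/8}<2$.

On $\{\|PA\|\le L\}$, the second fact and (9) give
$$\mathbb P(E'\mid\mathcal H)\ge\mathbb P(\|(I-P)A\|\le L\mid\mathcal H)\ge23/24 .$$
Consequently,
$$\|\mathbb E[W\mid\mathcal H]\|\le4\sqrt m\;\mathbb P(E'\mid\mathcal H)\quad\text{almost surely}. \tag{12}$$

*Step 4: summation.* Conditioning on $\mathcal H$ in (11) and applying (12) yields
$$\frac{\rho d}8\le4\sqrt m\;\mathbb E[\|G_j\|;E',D_j<r_{j-1}].$$
Sum over $j$, apply (10), and let $\eta\downarrow0$. We obtain
$$V\ge\frac{T\rho d}{32\sqrt m}\ge\frac{d}{24576\sqrt m}. \qquad\square$$
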